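# The Exact Cost of Decomposition for Two Classes of Nonlinear Tree Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Kanazawa, Kobele and Yoshinaka showed that at most $n^{k+1}$ compositions of $k$-copying one-variable tree patterns match a tree of size $n$, and based on this the distributional learnability of two classes of nonlinear tree grammars. We determine the true order of growth. For every fixed $k\ge2$ and every ranked alphabet with a constant and a symbol of rank at least two, the worst case is $\Theta(n^{\alpha_k})$ for an explicitly defined transcendental number $\alpha_k$. We have $\alpha_2=\log_25$, $\alpha_3=\log_29$, and $\alpha_k=k+(1+O(2^{-k}))/(k!\ln2)$. Perfect binary trees attain this order. We deduce an optimal algorithm for listing the patterns explicitly, and the exact exponents for the contexts and substructures of both grammar classes.

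**Keywords:** Distributional learning, tree pattern, parallel regular tree grammar, IO context-free tree grammar, extremal tree, renewal equation

## 1. Introduction

A distributional learner cuts each example into a *substructure* and a *context*, in all the ways that its grammar formalism allows. One kind of piece supplies the nonterminals of its conjecture, and the other is used to test the rules. The number of pieces in an example is therefore a basic measure of the cost of learning.

When rules can copy, this number may be superpolynomial. Yoshinaka [11], Clark and Yoshinaka [2], and Kanazawa and Yoshinaka [5] dealt with this by restricting the pieces that the learner uses. Clark, Kanazawa, Kobele and Yoshinaka [1] then found two copying formalisms that need no such restriction: parallel regular tree grammars and uniformly copying IO context-free tree grammars.

Both of their results rest on one counting theorem. Let $\mathbb P_k$ be the closure under composition of the one-variable tree patterns in which the variable occurs at most $k$ times. A member of $\mathbb P_k$ can have arbitrarily many occurrences of its variable. Nevertheless, at most $n^{k+1}$ members match a tree of size $n$ [1, Theorem 3.2]. We know of no later improvement of this bound.

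How much room is there to improve it? Choosing $k$ equal leaves already gives $\Omega(n^k)$ patterns, so one might expect the answer to be $n^k$ or $n^{k+1}$, up to logarithmic factors. But take $k=2$ and the perfect binary tree of height $h$. As we shall see, exactly
$$\frac{5^h+2^{h+1}}{3}$$
members of $\mathbb P_2$ arise by turning some of its leaves into variables. This is of order $n^{\log_25}$.

In this paper, we prove that for every $k\ge2$ no tree beats the perfect binary trees by more than a constant factor. The resulting exponent $\alpha_k$ is as follows.

| $k$ | exponent in [1] | exact exponent $\alpha_k$ |
|---|---|---|
| 2 | 3 | $\log_25=2.321\ldots$ |
| 3 | 4 | $\log_29=3.169\ldots$ |
| 4 | 5 | $4.052\ldots$ |
| $k\to\infty$ | $k+1$ | $k+(1+O(2^{-k}))/(k!\ln2)$ |

Closing under composition thus always costs a positive power of $n$, but the power decreases factorially with $k$.

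The main work is the upper bound for trees of arbitrary shape. From [1] we take the idea of following $k$ paths at once and recording where they pass through equal subtrees. We use it to assign to each pattern a *hull*, which is a Cartesian product of finite sets. The number of patterns with a given hull does not depend on the tree, and we bound it by perturbing a renewal equation. The sum over all hulls is controlled by an inequality resembling Kraft's inequality for prefix codes. As in the work of Kane and Tao [6] on other problems with irrational exponents, that step reduces to an inequality in one real variable.

Section 2 proves the counting theorem, and Section 3 applies it to grammars and learners. The renewal estimate is in the appendix.

## 2. Counting the Patterns That Match a Tree

### 2.1. Preliminaries

Fix $k\ge2$. Unless we let $k\to\infty$, implied constants may depend on $k$, the alphabet, and the other fixed parameters. We write $\operatorname{sur}(i,j)$ for the number of surjections from an $i$-element set onto a $j$-element set.

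A ranked alphabet is *branching* if it has a constant and a symbol of rank at least two. The size $|T|$ of a tree is its number of nodes. Nodes are addressed by strings of positive integers, with $\varepsilon$ for the root, and $T/u$ is the subtree at $u$.

A *$q$-variable pattern* is a tree in which each of $x_1,\dots,x_q$ labels at least one leaf and no other variable occurs. It is *$k$-copying* if no variable occurs more than $k$ times, and *linear* if it is 1-copying. Substitution is written $P[S_1,\dots,S_q]$. A one-variable pattern $P$ *matches* $T$ if $P[S]=T$ for some tree $S$. The composition of one-variable patterns $P$ and $P'$ is $P[P']$.

A *selection* in $T$ is a nonempty set $X$ of nodes that all carry the same subtree. This subtree is the *target* of $X$, written $T/X$. Replacing the selected subtrees by $x_1$ is a bijection from the selections in $T$ to the one-variable patterns that match $T$.

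If $Y$ is a selection in $T$ and $Z$ is a selection in $T/Y$, then the concatenation $YZ$ is a selection in $T$. This operation corresponds exactly to composition. So the pattern of $X$ lies in $\mathbb P_k$ if and only if $X$ is a concatenation of selections with at most $k$ elements each.

### 2.2. Boxes and Hulls

**Definition 2.1.** A *box* is a product $H_1\times\dots\times H_m$ of nonempty finite sets, where $m\ge0$. Its *profile* is $(|H_1|,\dots,|H_m|)$. Let $X$ be a nonempty subset of the box.

1. $X$ is *full* if its projection to each $H_i$ is onto.
2. A *cut* of $X$ is an $i\in\{0,\dots,m\}$ such that $X$ is the product of its projections to the first $i$ and the last $m-i$ coordinates.
3. $X$ is *prime* if $m\ge1$ and its only cuts are $0$ and $m$.
4. $X$ is *admissible* if it is a product of sets of cardinality at most $k$, on consecutive blocks of coordinates.

If $X=Y\times Z$, the cuts of $X$ are those of $Y$ together with the shifted cuts of $Z$. Hence $X$ is a product of primes in exactly one way. It is admissible if and only if each of these primes has at most $k$ elements.

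For a profile $\sigma$, let $N(\sigma)$ be the number of full admissible subsets of a box with that profile, and let $I(\sigma)$ be the number of those that are prime. The empty profile has $N=1$. For any other profile, removing the last prime factor gives
$$N(\sigma)=\sum_{\sigma=\tau\upsilon,\ \upsilon\text{ nonempty}}N(\tau)\,I(\upsilon).\tag{1}$$

**Definition 2.2.** A tree $S$ is a *stage* of a selection $X$ in $T$ if every $u\in X$ has a prefix $u'$ with $T/u'=S$. An *atom* is a selection with exactly two stages. A *chain* in $T$ is a sequence $(H_1,\dots,H_m)$, $m\ge0$, such that, with $S_0=T$, each $H_i$ is an atom in $S_{i-1}$ with target $S_i$. We call $S_m$ the *end* of the chain.

Subtree sizes strictly decrease along a path. The stages of $X$ therefore have distinct sizes, and we list them in decreasing order as $T=S_0,\dots,S_m=T/X$. Each $u\in X$ has a unique factorization $u=u_1\cdots u_m$ with $T/u_1\cdots u_i=S_i$ for all $i$. We identify $u$ with $(u_1,\dots,u_m)$ and put $H_i=\{u_i\mid u\in X\}$. The sequence $(H_1,\dots,H_m)$ is the *hull* of $X$.

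**Lemma 2.3.**

(i) Every hull is a chain. The selections whose hull is a given chain $(H_1,\dots,H_m)$ are exactly the full subsets of $H_1\times\dots\times H_m$.

(ii) The factorizations $X=YZ$ into two selections correspond exactly to the cuts of $X$ in this box.

(iii) Exactly $N(|H_1|,\dots,|H_m|)$ selections with this hull have their pattern in $\mathbb P_k$.

**Proof:**
(i) A stage of $H_i$ is a stage of $X$ whose size lies between $|S_i|$ and $|S_{i-1}|$. So it is one of these two trees, and $H_i$ is an atom. By construction $X$ is full.

Conversely, let $X$ be a full subset of the box of a chain. All the $S_i$ are stages of $X$. Any further stage $S$ would satisfy $|S_i|<|S|<|S_{i-1}|$ for some $i$. Every $u\in X$ would then meet $S$ within its factor $u_i$. By fullness $S$ would be a third stage of $H_i$, which is impossible.

(ii) If $X=YZ$, then $T/Y$ is a stage of $X$, say $S_i$. Thus $Y$ and $Z$ are the two projections of $X$ at $i$, and $i$ is a cut. Conversely, the two projections at a cut are selections whose concatenation is $X$.

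(iii) By (i), the hulls of $Y$ and $Z$ in (ii) are the two parts of the hull of $X$. Applying (ii) repeatedly, the pattern of $X$ lies in $\mathbb P_k$ if and only if $X$ is admissible. □

In particular, every selection factors uniquely into prime selections. This is the known fact that one-variable patterns form a free monoid; see [8], and [3, 10] for the underlying factorization properties.

### 2.3. The Exponent and the Lower Bound

Let $\sigma_d$ be the profile consisting of $d$ twos, and put $\iota_d=I(\sigma_d)/(2^k-2)^d$. Lemma A.1 shows that $\iota_d\to1/k!$. Consequently there is a unique $\theta>1$ with
$$\sum_{d\ge1}\iota_d\,\theta^{-d}=1.\tag{2}$$

**Definition 2.4.** Put
$$\lambda=2+(2^k-2)\theta,\qquad \alpha=\alpha_k=\log_2\lambda,\qquad \delta=\alpha-k.$$
Define weights by $\omega(1)=1$ and
$$\omega(j)=\operatorname{sur}(k,j)\,\theta\,(j/2)^\delta\quad\text{for }j\ge2.$$

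The next two statements do not involve trees. They are proved in Section A.

**Lemma 2.5.** There is a constant $C$, depending only on $k$, such that every profile satisfies
$$N(j_1,\dots,j_m)\le C\,\omega(j_1)\cdots\omega(j_m).$$

**Proposition 2.6.** The number $\alpha_k$ is transcendental and satisfies $k<\alpha_k<k+2/k!$. Moreover $\alpha_2=\log_25$, $\alpha_3=\log_29$, and $\alpha_k=k+(1+O(2^{-k}))/(k!\ln2)$ as $k\to\infty$.

Define the perfect binary trees by $T_0=a$ and $T_{h+1}=f(T_h,T_h)$.

**Lemma 2.7.** There are $\Omega(\lambda^h)$ patterns $P\in\mathbb P_k$ with $P[a]=T_h$.

**Proof:**
For $i\ge1$ the atoms in $T_i$ are $\{1\}$, $\{2\}$ and $\{1,2\}$, all with target $T_{i-1}$. Deleting an entry 1 from a profile does not change $N$. By Lemma 2.3, the number of patterns is therefore
$$\sum_{m=0}^h\binom hm2^{h-m}N(\sigma_m).\tag{3}$$

By (1) and (2), the numbers $N(\sigma_m)/(\lambda-2)^m$ form the renewal sequence of the probability distribution $(\iota_d\theta^{-d})_{d\ge1}$. This distribution has finite mean and positive mass at 1. So every term of the sequence is positive, and by the renewal theorem [4] the terms converge to the reciprocal of the mean. Hence $N(\sigma_m)\ge c(\lambda-2)^m$ for some $c>0$ and all $m$. The sum (3) is then at least $c\lambda^h$. □

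**Example 2.8.** For $k=2$ we have $N(\sigma_m)=3^{m-1}$ when $m\ge1$ (see Section A), so (3) equals $(5^h+2^{h+1})/3$. For $h=3$ this is 47, the value reported in [1, Example A.1].

### 2.4. The Upper Bound

We first consider trees over $\{f,a\}$, and write $\ell(T)$ for the number of leaves of $T$.

**Lemma 2.9.** If $T\ne a$ is a tree over $\{f,a\}$, then
$$\sum_{H\text{ an atom in }T}\operatorname{sur}(k,|H|)\,\ell(T/H)^k=\ell(T)^k.$$

**Proof:**
The right side counts $k$-tuples of leaves, with repetitions allowed. The entries of such a tuple form a selection with a nonempty hull. Let $H$ be its first atom. Cutting each entry after its first factor gives a surjection from $\{1,\dots,k\}$ onto $H$ and a $k$-tuple of leaves of $T/H$.

Conversely, any atom $H$, any such surjection and any such tuple combine into a $k$-tuple of leaves of $T$. Its first atom is $H$, since a stage strictly between $T$ and $T/H$ would be a stage of $H$. The two constructions are mutually inverse. □

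The function in the next lemma is the normalized binary Tsallis entropy; compare Liu and Wang [7, Section 4.3]. We claim no novelty for the lemma and prove it for completeness.

**Lemma 2.10.** Let $x,y>0$ with $x+y=1$. Then
$$E(t)=\frac{1-x^t-y^t}{1-2^{1-t}}$$
is nondecreasing for $t\ge3$.

**Proof:**
We may assume $y<1/2<x$. For $0<c<1$ let
$$g_c(t)=(1-c)-x^t+2c\,2^{-t}-y^t.$$
This is a combination of four distinct exponentials, so by Rolle's theorem it has at most three real zeros, counted with multiplicity. It vanishes at 1 and is positive for large $t$. For $t>1$ it has the sign of $E(t)-c$.

We have $E(2)=E(3)=4xy$. For $c=4xy$ the zeros are thus $1,2,3$, and so $E(t)>4xy$ for all $t>3$.

Now let $t_0>3$ and $c=E(t_0)$. Then $c>4xy$, and $c<1$ by strict convexity. In particular $g_c(2)<0$. Suppose that $g_c(t_1)<0$ for some $t_1>t_0$. Since $g_c(t_0)=0$, there are at least two zeros in $(2,t_1)$, counted with multiplicity. There is also a zero at 1 and one beyond $t_1$. This makes four, a contradiction. □

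**Lemma 2.11.** If $T\neq a$ is a tree over $\{f,a\}$ with $n$ leaves, then, summing over the atoms in $T$,
$$\sum_H\omega(|H|)\,\ell(T/H)^\alpha\le n^\alpha,\tag{4}$$
$$\sum_H\omega(|H|)\,\ell(T/H)^k\ge n^k+(\theta-1)n^{k-1}.\tag{5}$$

**Proof:**
Let the two subtrees below the root have $xn$ and $yn$ leaves, with $x\ge y$. If all the nodes of an atom begin with $i$, then $T/i$ is a stage, and the atom is $\{i\}$. Every atom other than $\{1\}$ and $\{2\}$ therefore meets both subtrees, and it satisfies
$$\ell(T/H)\le yn\qquad\text{and}\qquad |H|\,\ell(T/H)\le n.$$
By Lemma 2.9,
$$\sum_{|H|\ge2}\operatorname{sur}(k,|H|)\,\ell(T/H)^k=n^k(1-x^k-y^k).\tag{6}$$
For $j\ge2$ we have $\omega(j)\ge\theta\operatorname{sur}(k,j)$. Also $1-x^k-y^k\ge2xy\ge1/n$. This proves (5). For (4) there are two cases.

*Case 1.* $k\ge3$. By (6) and the bound $|H|\,\ell(T/H)\le n$, the left side of (4), divided by $n^\alpha$, is at most
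$$x^\alpha+y^\alpha+\theta2^{-\delta}(1-x^k-y^k).$$
Definition 2.4 gives $\theta2^{-\delta}=(1-2^{1-\alpha})/(1-2^{1-k})$. So this expression is at most 1 precisely when $E(k)\le E(\alpha)$, which holds by Lemma 2.10.

*Case 2.* $k=2$. Here $\theta=3/2$, $2^\alpha=5$, and $\omega(j)=0$ for $j>2$. By (6) and the bound $\ell(T/H)\le yn$, the same quotient is at most
$$x^\alpha+y^\alpha+3xy^{1+\delta}=\frac{t^\alpha+3t+1}{(1+t)^\alpha},\qquad t=x/y\ge1.$$
The function $(1+t)^\alpha-t^\alpha-3t-1$ vanishes at $t=1$. For $t\ge1$ its derivative is at least $\alpha(2^{\alpha-1}-1)-3=3\alpha/2-3>0$. So the quotient is at most 1. □

For use in Section 3, we prove the upper bound with a weight on the target.

**Lemma 2.12.** Fix an integer $q\ge0$. For every tree $T$ of size $n$, over any ranked alphabet,
$$\sum_{P\in\mathbb P_k,\ P[S]=T}|S|^q=O\big(n^{\max(\alpha,\,q+1)}\big).$$

**Proof:**
Encode trees and patterns over $\{f,a\}$ by $\phi(x_1)=x_1$, $\phi(c)=a$ for constants $c$, and
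$$\phi(g(S_1,\dots,S_d))=f(\phi(S_1),f(\phi(S_2),\dots f(\phi(S_d),a)\dots)).$$
Then $\ell(\phi(S))=|S|$ for every tree $S$. The map $\phi$ commutes with substitution and preserves the number of occurrences of $x_1$, so it maps $\mathbb P_k$ into $\mathbb P_k$. It also embeds the nodes of $T$ into those of $\phi(T)$, so distinct selections in $T$ remain distinct. It therefore suffices to treat trees over $\{f,a\}$, with $\ell$ in place of size.

Let $W(T)$ be the sum of $\omega(|H_1|)\cdots\omega(|H_m|)\,\ell(S)^q$ over all chains in $T$, where $S$ is the end of the chain. By Lemmas 2.3 and 2.5, the sum that we must bound is at most $C\,W(T)$. We have $W(a)=1$ and, with $n=\ell(T)$,
$$W(T)=n^q+\sum_H\omega(|H|)\,W(T/H).$$
By induction, $W(T)\le\Psi(n)$ for any function $\Psi$ such that $\Psi(1)\ge1$ and, whenever $T\ne a$,
$$\sum_H\omega(|H|)\,\Psi(\ell(T/H))\le\Psi(n)-n^q.\tag{7}$$

*Case 1.* $q\le k-1$. Take $\Psi(n)=(\theta n^\alpha-n^k)/(\theta-1)$. Then $\Psi(1)=1$. By (4) and (5), the left side of (7) is at most $\Psi(n)-n^{k-1}$.

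*Case 2.* $q\ge k$. Then $q+1-\alpha\ge1-\delta>0$. Since $\ell(T/H)\le n-1$, inequality (4) gives
$$\sum_H\omega(|H|)\,\ell(T/H)^{q+1}\le n^{q+1}(1-1/n)^{1-\delta}\le n^{q+1}-(1-\delta)n^q.$$
So we may take $\Psi(n)=n^{q+1}/(1-\delta)$. □

### 2.5. The Counting Theorem

**Theorem 2.13.** Fix $k\ge2$ and a branching alphabet.

(i) The maximum number of patterns in $\mathbb P_k$ that match a tree of size at most $n$ is $\Theta(n^{\alpha_k})$.

(ii) These patterns can be listed, each written out as a tree, in time $O(n^{\alpha_k+1})$ on a unit-cost random access machine. In the worst case the list has length $\Omega(n^{\alpha_k+1})$.

**Proof:**
(i) The upper bound is Lemma 2.12 with $q=0$. For the lower bound, simulate $f(S,S')$ by $g(S,S',a,\dots,a)$, where $g$ has rank at least two. Then $T_h$ has size $\Theta(2^h)$. Apply Lemma 2.7 with the largest $h$ for which this size is at most $n$.

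(ii) Each pattern in Lemma 2.7 is as large as $T_h$, which gives the bound on the length.

For the algorithm, first number the distinct subtrees of $T$. Next compute, for every node $v$, the prime selections $Y$ in $T/v$ with $|Y|\le k$. Either $Y=\{i\}$ for a child $i$, or the elements of $Y$ have no common first letter. So the set $vY$ determines both $v$ and $Y$, and there are $O(n^k)$ candidates in total.

Each candidate can be tested in time $O(n)$. Its stages are found by scanning its at most $k$ paths. A stage gives a cut if and only if the number of distinct prefixes times the number of distinct suffixes at that stage is $|Y|$. This takes constant time per stage once we know the lengths of the pairwise longest common prefixes and suffixes.

Finally, run a depth-first search over all sequences of these primes, starting from $T$, and print the pattern of each concatenation. By unique factorization every required pattern is printed exactly once. Extending a selection by one prime means following at most $k$ paths in each of some disjoint subtrees, so each step and each printing takes time $O(n)$. By (i), the total time is $O(n^{k+1}+n^{\alpha+1})$. □

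## 3. Consequences for the Two Grammar Classes

We use the terminology of [1]. A *substructure* of a grammar class is an object derived from a nonterminal of some grammar in the class. A *context* is the function computed by a complete derivation with one subderivation left open. If $C(S)=T$, then both $C$ and $S$ are *contained in* $T$.

### 3.1. Parallel Regular Tree Grammars

A grammar in the class $\mathrm{PRTG}(k,r)$ has rules
$$A_0(Q[z_1,\dots,z_q])\mathrel{:-}A_1(z_1),\dots,A_q(z_q),$$
where $q\le r$ and $Q$ is a $k$-copying $q$-variable pattern. The substructures contained in a tree are its subtrees, so their worst-case number is $\Theta(n)$. For $r\ge1$ the contexts are the functions represented by members of $\mathbb P_k$ [1, Lemma 3.4]. Over a branching alphabet, two distinct patterns represent distinct functions, as one sees by substituting a tree larger than both. Theorem 2.13 thus gives the following.

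**Corollary 3.1.** For a branching alphabet, $k\ge2$ and $r\ge1$, the maximum number of contexts of $\mathrm{PRTG}(k,r)$ contained in a tree of size at most $n$ is $\Theta(n^{\alpha_k})$.

One might hope to implement the primal learner of [1, Algorithm 1] more cheaply, by storing contexts implicitly or discarding redundant ones. We show that the exponent survives any such implementation.

Only one feature of that learner is needed. When its previous conjecture fails to cover the sample $D$, it creates a nonterminal $\{S\}$ for each subtree $S$ occurring in $D$. For each such subtree $S'$, it includes the terminating rule that derives $S'$ from $\{S\}$ if and only if
$$C(S)\in L_*\ \Longrightarrow\ C(S')\in L_*\tag{8}$$
for all contexts $C$ contained in members of $D$. Here $L_*$ is the target language.

**Theorem 3.2.** Let the alphabet contain constants $a,b$ and a binary symbol $f$, and let $k\ge2$, $r\ge1$. Suppose that a deterministic algorithm outputs the same grammars as the primal learner for $\mathrm{PRTG}(k,r)$ on all finite target languages. Then in the worst case it makes $\Omega(n^{\alpha_k})$ membership queries on two examples of total size at most $n$.

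**Proof:**
Let $h\ge1$. Let $L$ consist of $b$ and all trees obtained by labeling the leaves of $T_h$ with $a$ and $b$. For $P\in\mathbb P_k$ with $P[a]=T_h$, put $L_P=L\setminus\{P[b]\}$. All these languages have presentations that begin with $b,T_h$. The first conjecture generates no tree other than $b$, so the second one is built as described above.

Consider (8) with $S=a$ and $S'=b$. For the target $L$ it holds for all contexts: if $C(a)\in L$, then $C(a)$ is a relabeling of $T_h$, and so is $C(b)$. For the target $L_P$ it fails for the context $P$.

The second conjectures for $L$ and $L_P$ thus differ, whereas their oracles differ only at $P[b]$. So on the target $L$ the algorithm must query every $P[b]$. These trees are distinct, and by Lemma 2.7 there are $\Omega(\lambda^h)$ of them. □

The targets in this proof are among those that the learner is designed for. A finite language has a grammar with one nonterminal per tree, and this grammar has the 1-finite kernel property of [1].

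### 3.2. Uniformly Copying IO Context-Free Tree Grammars

In the class $\text{UC-IOCFTG}(k,p,r)$, nonterminals derive patterns with at most $p$ variables. The *sort* of a nonterminal specifies which variables may be repeated. A rule combines at most $r$ derived patterns through a $k$-copying template, in which each is represented by a single occurrence of a second-order variable. The uniformity condition says that if a variable occurs in an argument that may be repeated, then all its occurrences lie in that argument.

We take $r\ge2$, so that the template $y_1(y_2)$ is available for applying a derived pattern to a derived tree. We use two facts from [1, Lemmas 3.12 and 3.13].

- Every substructure is a $q$-variable pattern, $q\le p$, which becomes a member of $\mathbb P_k$ whenever trees are substituted for all but one of its variables and that one is renamed $x_1$.
- The contexts are the maps $V\mapsto U[V[S_1,\dots,S_q]]$, where $U\in\mathbb P_k$, $q\le p$, the $S_i$ are trees, and $V$ ranges over one of the $2^q$ sorts.

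**Theorem 3.3.** Fix a branching alphabet, $k\ge2$, $p\ge1$ and $r\ge2$. For $\text{UC-IOCFTG}(k,p,r)$, the maximum numbers of substructures and of contexts contained in a tree of size at most $n$ are, respectively,
$$\Theta\big(n^{p\alpha_k+1}\big)\qquad\text{and}\qquad\Theta\big(n^{\max(\alpha_k,\,p+1)}\big).$$

**Proof:**
*Upper bounds.* If a substructure $V$ is contained in $T$, then $V[S_1,\dots,S_q]=S$ for some subtree $S$ of $T$ and some trees $S_i$. The pattern $V$ is determined by $S$ and the $q$ sets of positions of its variables. Each of these sets is a selection in $S$ whose pattern lies in $\mathbb P_k$. By Theorem 2.13 there are $O(n\cdot n^{p\alpha})$ possibilities.

A context contained in $T$ is determined by its sort, a pattern $U\in\mathbb P_k$ with $U[S]=T$, and at most $p$ subtrees of $S$. Lemma 2.12 with $q=p$ gives the required bound.

*Lower bounds.* As before, we may work over $\{f,a\}$. Let $K_0=x_1$ and $K_{i+1}=f(K_i,a)$. Fix a linear $p$-variable pattern $B$, and put $m=2^h$.

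The tree $K_m[B[T_h,\dots,T_h]]$ has size $\Theta(m)$. Consider the patterns
$$K_i[B[P_1[x_1],\dots,P_p[x_p]]],\qquad 0\le i\le m,\quad P_j\in\mathbb P_k,\quad P_j[a]=T_h.$$
They are distinct, and by Lemma 2.7 there are $\Omega(m^{p\alpha+1})$ of them. Each is derived from the linear pattern $K_i[B]$ by templates
$$y_1(x_1,\dots,x_{j-1},Q[x_j],x_{j+1},\dots,x_p)$$
with $Q$ a $k$-copying one-variable pattern. These templates are uniform even when every variable may be repeated. So each pattern is a substructure, and the context $V\mapsto K_{m-i}[V[a,\dots,a]]$ shows that it is contained in the tree.

The tree $T_h$ contains $\Omega(m^\alpha)$ contexts with $q=0$. Finally, the tree $K_m[B[K_m[a],\dots,K_m[a]]]$ has size $\Theta(m)$ and contains the contexts
$$V\mapsto K_{i_0}[V[K_{i_1}[a],\dots,K_{i_p}[a]]],\qquad 0\le i_0,\dots,i_p\le m,$$
each with a linear substructure. The value of such a context at $V=f(a,f(a,B))$ determines $i_0,\dots,i_p$. So there are $(m+1)^{p+1}$ of them. □

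## 4. Conclusion

The exponent $k+1$ of Clark, Kanazawa, Kobele and Yoshinaka can be lowered to $\alpha_k$ and no further. The same number determines the worst-case numbers of contexts and substructures in their grammar classes. It is also a lower bound on the query exponent of any deterministic implementation of their primal learner for parallel regular tree grammars, given two constants and a binary symbol. Our lower bounds do not apply to learners that output different conjectures.

We have shown that perfect binary trees are extremal up to a constant factor. We have not determined which trees of a given size are exactly extremal, or whether they depend on $k$.

## A. Counting the Admissible Subsets of a Box

Entries equal to 1 affect neither side of Lemma 2.5. If some entry exceeds $k$, then $N=0$, because every coordinate projection of an admissible set has at most $k$ elements. So throughout this appendix, profiles have entries in $\{2,\dots,k\}$.

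For $\sigma=(j_1,\dots,j_d)$ with $d\ge1$, put
$$s(\sigma)=\prod_{t=1}^d\operatorname{sur}(k,j_t),\qquad \iota(\sigma)=\frac{I(\sigma)}{s(\sigma)},\qquad w=\frac1{k!}.$$
Thus $\iota_d=\iota(\sigma_d)$. Let $F_J(\sigma)$ be the number of full subsets with exactly $J$ elements, so that $F_1(\sigma)=0$. A $J$-tuple of points whose entries form a full set is the same thing as one surjection for each coordinate. Hence
$$\sum_{i=2}^J\operatorname{sur}(J,i)\,F_i(\sigma)=\prod_{t=1}^d\operatorname{sur}(J,j_t).\tag{9}$$

The first lemma says that $\iota(\sigma)$ hardly depends on $\sigma$.

**Lemma A.1.** If $k\in\{2,3\}$, then $\iota(\sigma)=w$ for all $\sigma$. If $k\ge4$, there are numbers $\gamma_d^-,\gamma_d^+\ge0$ such that
$$w-\gamma_d^-\le\iota(\sigma)\le w+\gamma_d^+$$
for all $\sigma$ of length $d$, and
$$D:=\sum_{d\ge1}d\,(\gamma_d^-+\gamma_d^+)\le\frac14.$$
Moreover, $D=O(2^{-k})$ as $k\to\infty$.

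**Proof:**
Write $s=s(\sigma)$ and $F_J=F_J(\sigma)$. Let $R$ be the number of full sets with at most $k$ elements that are not prime. By (9) with $J=k$,
$$I(\sigma)-ws=\sum_{J=2}^{k-1}\big(1-w\operatorname{sur}(k,J)\big)F_J-R.\tag{10}$$
A full set that is not prime has at least four elements, and $\operatorname{sur}(3,2)=3!$. So the right side vanishes for $k\le3$.

Let $k\ge4$. For $2\le J\le k$ put $\rho_J=(2^J-2)/(2^k-2)\le2^{J-k}$. Then
$$\operatorname{sur}(J,j)\le\rho_J\operatorname{sur}(k,j)\qquad(j\ge2).$$
For $j=2$ this is an equality. For $j\ge3$ it follows from $\operatorname{sur}(i+1,j)\ge3\operatorname{sur}(i,j)$ and $2^{i+1}-2\le3(2^i-2)$, both valid for $i\ge2$. By (9), therefore,
$$F_J\le\rho_J^d\,s/J!.\tag{11}$$

The term $J=k-1$ in (10) is nonpositive, because $\operatorname{sur}(k,k-1)=k!\,(k-1)/2$. So we may take
$$\gamma_d^+=\sum_{J=2}^{k-2}\frac{\rho_J^d}{J!}.$$

For the lower bound, let $\chi=1/3$ if $k=4$, $\chi=1/2$ if $k=5$, and $\chi=1$ otherwise. The largest value of $\operatorname{sur}(k,J)$ is 36 for $k=4$ and 240 for $k=5$. So in every case
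$$w\operatorname{sur}(k,J)-1\le\chi\,w\operatorname{sur}(k,J).$$
The sum $\sum_{J<k}\operatorname{sur}(k,J)F_J$ counts the $k$-tuples of points that form a full set and have two equal entries. Choosing these two entries shows that it is at most $\binom k2\rho_{k-1}^d\,s$.

A set counted by $R$ splits, at one of $d-1$ places, into two full sets that each have between 2 and $\lfloor k/2\rfloor$ elements. Apply (11) to both factors and use $\sum_{J\ge2}1/J!=e-2$. It follows that we may take $\gamma_d^-=\beta_d+\beta'_d$, where
$$\beta_d=\frac{\chi\,\rho_{k-1}^d}{2\,(k-2)!},\qquad \beta'_d=(e-2)^2(d-1)\,\rho_{\lfloor k/2\rfloor}^d.$$

Now use $\sum_d d\rho^d=\rho/(1-\rho)^2$ and $\sum_d d(d-1)\rho^d=2\rho^2/(1-\rho)^3$. Since $\rho_{\lfloor k/2\rfloor}\le1/7$, we obtain the following values.

| | $\sum d\gamma_d^+$ | $\sum d\beta_d$ | $\sum d\beta'_d$ |
|---|---|---|---|
| $k=4$ | $7/72<0.098$ | $7/64<0.110$ | $<0.034$ |
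| $k=5$ | $15/392+5/96<0.091$ | $35/512<0.069$ | $<0.034$ |
| $k\ge6$ | $<8\cdot2^{-k}$ | $\le1/(k-2)!$ | $<0.034$ |

For the first entry of the last row, $\rho_J\le1/4$ when $J\le k-2$, so the sum is at most $\frac{16}{9}\sum_{J\ge2}2^{J-k}/J!=\frac{16}9(e^2-3)2^{-k}$.

Each row adds up to less than $1/4$. Since $\rho_{\lfloor k/2\rfloor}^2\le2^{-k}$, all three sums are $O(2^{-k})$. □

For $k\in\{2,3\}$, equation (2) now gives $\theta=1+w$. For $k\ge4$, put
$$z=\theta-1,\qquad \eta=w/z=\sum_{d\ge1}w\theta^{-d},\qquad \Gamma^\pm=\sum_{d\ge1}\gamma_d^\pm.$$
By (2) and Lemma A.1,
$$1-\Gamma^+\le\eta\le1+\Gamma^-,\qquad \Gamma^-+\Gamma^+\le D\le\tfrac14.\tag{12}$$
In particular $z\le4w/3<1$. Also, by Definition 2.4,
$$2^\delta=1+(1-2^{1-k})z.\tag{13}$$

**Proof of Lemma 2.5:**
Let $\sigma=(j_1,\dots,j_m)$. Taking $C\ge1$, we may assume $m\ge1$. If $k\le3$, then (1) gives $N(\sigma)=w\theta^{m-1}s(\sigma)$ by induction, and $C=1$ works.

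Let $k\ge4$. Call a position $l$ *large* if $j_l\ge3$. We shall show that, up to one overall constant, $N(\sigma)$ exceeds $s(\sigma)\theta^m$ by at most a factor $1+z/3$ for each large position.

Extend $\sigma$ to the left by putting $j_t=2$ for $t\le0$, and write $\iota(i,t)=\iota(j_{i+1},\dots,j_t)$. Define $u_t=1$ for $t\le0$ and
$$u_t=\sum_{i<t}u_i\,\iota(i,t)\,\theta^{i-t}\tag{14}$$
for $1\le t\le m$. By (2), equation (14) also holds for $t\le0$. If we keep only the terms with $i\ge0$, it becomes the recurrence (1), normalized. Hence
$$N(\sigma)\le s(\sigma)\,\theta^m u_m.\tag{15}$$

Put
$$M_t=\max_{i\le t}u_i,\qquad \kappa_d=\sum_{d'>d}\iota_{d'}\theta^{-d'},\qquad V_t=\sum_{i\le t}\kappa_{t-i}u_i.$$
Here $\kappa_0=1$ and $\kappa_d$ decays geometrically. For $t\le0$ we have $V_t=V_0$, a constant that depends only on $k$.

*Step 1: bounding $V$ by $M$.* By (14),
$$V_t-V_{t-1}=u_t-\sum_{i<t}u_i\,\iota_{t-i}\theta^{i-t}=\sum_{i<t}u_i\big(\iota(i,t)-\iota_{t-i}\big)\theta^{i-t}.$$
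A term of the last sum vanishes unless the interval $(i,t]$ contains a large position $l$. In that case it is at most $M_{l-1}(\gamma^-_{t-i}+\gamma^+_{t-i})$. A given position lies in at most $d$ such intervals of length $d$. Summing the increments therefore yields
$$V_t\le\overline V_t:=V_0+D\sum_{l\le t,\ l\text{ large}}M_{l-1}.\tag{16}$$

*Step 2: bounding $M$ by $\overline V$.* For every $d\ge0$,
$$\kappa_d\theta^d=\sum_{d'\ge1}\iota_{d+d'}\theta^{-d'}\ge\eta-\Gamma^->0.$$
So $\sum_{i<t}u_i\theta^{i-t}\le V_t/(\eta-\Gamma^-)$. Substituting $\iota(i,t)\le w+\gamma^+_{t-i}$ in (14), we get, for all $t\le m$,
$$u_t\le\frac{w\overline V_t}{\eta-\Gamma^-}+\Gamma^+M_t.$$
The right side is nondecreasing in $t$, so it also bounds $M_t$. Now $w=z\eta$, and (12) gives
$$\frac{\eta}{\eta-\Gamma^-}\le\frac{1-\Gamma^+}{1-\Gamma^+-\Gamma^-}.$$
Solving for $M_t$, we find
$$M_t\le\frac{z\overline V_t}{1-\Gamma^+-\Gamma^-}\le\frac{4z}3\,\overline V_t.\tag{17}$$

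*Step 3: the cost of a large position.* If $l$ is not large, then $\overline V_l=\overline V_{l-1}$. If it is large, then (16), (17) and $D\le1/4$ give
$$\overline V_l=\overline V_{l-1}+DM_{l-1}\le(1+z/3)\,\overline V_{l-1}.$$
Since $z<1$ and $k\ge4$, equation (13) gives $(1+z/3)^2\le1+7z/8\le2^\delta$. So for large $l$,
$$1+z/3\le2^{\delta/2}\le(j_l/2)^\delta.$$
It follows from (17) that $u_m\le\frac{4z}3V_0\prod_{l=1}^m(j_l/2)^\delta$. Together with (15), this proves the lemma. □

**Proof of Proposition 2.6:**
For $k=2$ and $k=3$, the value $\theta=1+w$ gives $\lambda=5$ and $\lambda=9$, and the stated bounds hold. For $k\ge4$, (12) and (13) give
$$0<\delta\le\frac z{\ln2}\le\frac{4w}{3\ln2}<2w.$$
Since $D=O(2^{-k})$, they also give $z=w(1+O(2^{-k}))$, and hence the asymptotic formula.

It remains to prove transcendence. Let $\Phi_J(t)=\sum_{d\ge1}F_J(\sigma_d)t^d$, and let $\Pi_J(t)$ be the corresponding series for prime full sets. For $\sigma=\sigma_d$ the right side of (9) is $(2^J-2)^d$. By induction on $J$, every $\Phi_J$ is a rational function over $\mathbb Q$. Removing the first prime factor of a set gives
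$$\Phi_J=\Pi_J+\sum_{J'J''=J,\ J',J''\ge2}\Pi_{J'}\Phi_{J''}.\tag{18}$$
So $G=\Pi_2+\dots+\Pi_k$ is a nonconstant rational function over $\mathbb Q$. Equation (2) says that $G(1/(\lambda-2))=1$. Thus $\lambda$ is algebraic.

Suppose that $\alpha$ is rational. It is not an integer, so $\lambda=2^\alpha$ has an algebraic conjugate $\lambda'\ne\lambda$ with $|\lambda'|=\lambda$. By conjugation, $G(1/(\lambda'-2))=1$. But $|\lambda'-2|>\lambda-2$, and the series $G$ has nonnegative coefficients and no constant term. This forces $|G(1/(\lambda'-2))|<1$, a contradiction.

So $\alpha$ is irrational. By the Gelfond–Schneider theorem [9], $2^\alpha$ is transcendental whenever $\alpha$ is an irrational algebraic number. Since $\lambda$ is algebraic, $\alpha$ is transcendental. □

**Example A.2.** Equations (9) and (18) give an explicit equation for $\lambda$ for each $k$. For $k=4$,
$$I(\sigma_d)=\frac{14^d}{24}-\frac{6^{d-1}}2+\frac{11\cdot2^{d-1}}{12}-(d-1)2^{d-2}.$$
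So $\lambda$ is the unique solution greater than 16 of
$$\frac7{12(\lambda-16)}-\frac1{2(\lambda-8)}+\frac{11}{12(\lambda-4)}-\frac1{(\lambda-4)^2}=1.$$
This gives $\lambda=16.588\ldots$ and $\alpha_4=4.052\ldots$.
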